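# LEARNING COMPACT REGULAR DECISION PROCESSES WITHOUT DISTINGUISHABILITY: THREE PRIORS, THREE RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study offline Reinforcement Learning (RL) in Regular Decision Processes (RDPs) that are cascades of a known *prior* and an unknown *remainder* automaton with $U$ states. Existing guarantees for this model require the hidden states to be statistically distinguishable. We ask how far a small remainder can replace that assumption, and show that the answer depends on the prior. Fix $U$, a small constant loss per step, and a single-policy concentrability bound of at least 8 that holds at every timestep. Let the alphabets have size at most $H^2$, where $H$ is the horizon. With a prior of bounded size, and hence a cyclic automaton, polynomially many episodes suffice. With the timestep prior and $U\ge3$, the minimax number of episodes is $\exp((\log H)^{\Theta(U)})$, which is superpolynomial from $U=5$ on. With the Markov prior it is $\exp(\Theta(H))$ already for $U=2$. The lower bounds use four actions and a known, uniform behaviour policy. The upper bounds come from a single learner, which is not computationally efficient.

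## 1 INTRODUCTION

In many RL problems the effect of an action depends on events long past. RDPs (Brafman and De Giacomo, 2019) model this dependence with a hidden finite automaton that reads actions and observations. Offline algorithms for RDPs reconstruct the automaton from logged episodes and then plan on its states (Cipollone et al., 2023; Deb et al., 2025). Their guarantees rest on two assumptions. *Concentrability* says that the data visit the states and actions of an optimal policy. *Distinguishability* says that different states generate measurably different futures under the behaviour policy.

The manuscript *Learning compact regular decision processes using priors and cascades*, cited below as [PC], makes the unknown automaton much smaller. It allows cycles, and it moves known features, such as the timestep or the last observation, into a prior. What is left to learn can be a remainder with a handful of states. The bounds of [PC] nevertheless scale with $\mu_{\mathcal X}^{-2}$, where $\mu_{\mathcal X}$ is the distinguishability. A one-state remainder needs no such parameter, because the problem is then a tabular Markov Decision Process (MDP). This suggests a natural improvement: for the purpose of finding a good policy, replace $\mu_{\mathcal X}^{-2}$ by some function of $U$.

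We determine how far this improvement can go. Table 1 summarises the answer.

| Prior | Lower bound on $\log N$ | Upper bound on $\log N$ |
|---|---|---|
| Bounded size, or none (cycles) | – | $O(\log H)$ |
| Timestep, $U\ge3$ | $\Omega\big((\log H)^{\lfloor (U-1)/2\rfloor}\big)$ | $O\big((\log H)^{4U}\big)$ |
| Markov, $U\ge2$ | $\Omega(H)$ | $O(H)$ |

Table 1: Minimax number $N$ of episodes without distinguishability. The remainder size, concentrability, accuracy and confidence are fixed as in Corollary 6, and the alphabets have size at most $H^2$.

Our first contribution is the pair of lower bounds. They exclude every guarantee that is polynomial in the horizon and the size of the prior, however it depends on $U$. The main difficulty is that a learner may give up a constant fraction of its reward in order to resemble the behaviour policy. We build traps that the data almost never trigger and that survive every such sacrifice. With the timestep prior, every two further remainder states multiply the exponent by a factor of order $\log H$.

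Our second contribution shows that this hierarchy is the true one, up to a constant factor in the power of $\log H$. We construct a near-optimal policy that imitates the behaviour policy on random intervals of all lengths. Two narrow automata that agree on the data can drift apart under this policy by only a quasi-polynomial factor.

### 1.1 RELATED WORK

**Offline RL in RDPs** Cipollone et al. (2023), Deb et al. (2025) and [PC] prove upper bounds under distinguishability. Cipollone et al. also give a lower bound in terms of distinguishability, which is polynomial in $H$ when the loss per step is fixed. Murjani and Patel (2026) show that state coverage does not imply identifiability, and decide exact indistinguishability of two RDPs by reachability in their product. Our bound for cyclic automata is a quantitative form of that reachability argument. To our knowledge, neither the quasi-polynomial hierarchy nor the separation between priors was known.

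**Coverage and hardness** Single-policy concentrability suffices for polynomial learning in tabular MDPs (Xie et al., 2021). Treating whole histories as states instead leads to bounds exponential in $H$ (Hong et al., 2023). Foster et al. (2022) and Jia et al. (2024) prove hardness for value function approximation over large state spaces. Jia et al. study the evaluation of a fixed policy, with a behaviour policy that erases the relevant information before it is revealed. Our traps also use erasure, but they have polynomially many states and must defeat every policy.

**Borrowed tools** Our learner combines minimum-distance estimation (Yatracos, 1985) with model-based pessimism (Uehara and Sun, 2022). Realising a mixture of occupancies by a Markov policy is classical (Puterman, 1994). Amplification by alternating AND and OR gates goes back to Ajtai (1983) and Valiant (1984). Such formulas, and induction on the width, are used for the coin problem in branching programs (Brody and Verbin, 2010; Steinberger, 2013). Our induction counts classes of states, as in the equivalence test of Hopcroft and Karp (1971).

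## 2 PRELIMINARIES

**Notation** We write $[\![n]\!]=\{1,\dots,n\}$ and use $\mathrm{TV}$ for total variation distance. Intervals such as $[s,e)$ consist of integers.

### 2.1 LANGUAGE METRICS

Let $\mathcal X$ be a set of languages. For distributions $p,p'$ on strings, the language metric of Deb et al. (2025) is $L_{\mathcal X}(p,p')=\max_{X\in\mathcal X}|p(X)-p'(X)|$. It never exceeds $\mathrm{TV}(p,p')$.

### 2.2 EPISODIC RDPS WITH PRIORS

Let $\mathcal A$, $\mathcal O$ and $\mathcal R\subset[0,1]$ be known finite sets of actions, observations and rewards, and let $\Gamma=\mathcal A\times\mathcal O\times\mathcal R$. A *prior* is a known deterministic semiautomaton with $U_{\mathsf p}$ states and inputs $ao\in\mathcal{AO}$. The *remainder* is an unknown deterministic semiautomaton with at most $U$ states, which reads $ao$ and the current state of the prior. Their cascade has at most $Q=UU_{\mathsf p}$ states, an initial state $q_1$, and a transition function $\tau$.

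An episode has $H\ge2$ steps. At step $t$ the agent plays $a_t$, receives $(o_t,r_t)\sim\theta(\cdot\mid q_t,a_t)$, and the state becomes $q_{t+1}=\tau(q_t,a_to_t)$. The output function $\theta$ is unknown. A random initial observation is modelled as the outcome of the first step.

The *timestep prior* counts steps up to $H$. The *Markov prior* stores the last observation. Let $S$ be the largest number of prior states reachable by inputs of one common length, and call $W=US$ the *width*. For the timestep prior, $W=U$.

### 2.3 OFFLINE RL IN EPISODIC RDPS

A policy maps action-observation histories to distributions over actions. It is *regular* if it depends only on the cascade state. An *instance* $I$ is an RDP together with a regular behaviour policy $\pi^{\mathsf b}$. Let $P_I^\pi$ be the law of an episode under $\pi$, and let $P_I=P_I^{\pi^{\mathsf b}}$.

We normalise values as $v_I(\pi)=\frac1H\mathbb E\sum_tr_t$, and write $v_I^*$ for the optimum. The *loss* of $\pi$ is $v_I^*-v_I(\pi)$. Thus a loss of $\varepsilon$ corresponds to accuracy $\varepsilon H$ in [PC].

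Let $d_t^\pi(q,a)$ be the probability that $(q_t,a_t)=(q,a)$, and let $d^\pi_t(q)$ be the probability that $q_t=q$. We write $d^{\mathsf b}$ and $d^*$ for the occupancies of $\pi^{\mathsf b}$ and of an optimal policy. For $C\ge1$, an instance is *$C$-covered* if some optimal policy satisfies
$$d_t^*(q,a)\le C\,d_t^{\mathsf b}(q,a)\qquad\text{for all }t,q,a.$$
When states determine the timestep, as in both of our lower bounds, this is the concentrability condition of [PC]. For cyclic automata [PC] constrains only the first timestep at which a state can appear, whereas we constrain all timesteps.

A learner knows the prior, $U$, $C$ and $H$. It receives $N$ independent episodes from $P_I$ and returns a policy. We assume nothing about distinguishability.

## 3 MULTISCALE IMITATION AND DRIFT

This section introduces the two notions behind the upper bounds. Throughout, $I$ is a $C$-covered instance and $\varepsilon\in(0,\frac12]$.

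### 3.1 MULTISCALE IMITATION

Split the steps $[1,H+1)$ recursively into halves whose sizes differ by at most one. The resulting tree has $2H-1$ intervals and depth at most $J=\lceil\log_2H\rceil$. Define
$$\alpha=\frac{\varepsilon}{2(J+1)},\qquad \lambda=\frac\alpha C,\qquad\kappa=\frac{2C}{\varepsilon},\qquad \nu_t^j=(1-\varepsilon)\,d_t^*+(\varepsilon-j\alpha)\,d_t^{\mathsf b}\quad(0\le j\le J+1).$$
The *imitation policy* of $I$ tracks the automaton of $I$ and executes $\mathrm{RUN}([1,H+1),0)$.

---

**Function** $\mathrm{RUN}([s,e),j)$, entered in state $q$

1. With probability $\alpha d_s^{\mathsf b}(q)/\nu_s^j(q)$, *imitate*: follow $\pi^{\mathsf b}$ at steps $s,\dots,e-1$ and return. If $d_s^{\mathsf b}(q)=0$, always imitate.
2. Otherwise, if $e=s+1$, play $a$ with probability $\nu_s^{j+1}(q,a)/\nu_s^{j+1}(q)$ and return.
3. Otherwise, call RUN on the left half and then on the right half, both with $j+1$.

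---

The private coins can be removed by conditioning each action on the history. This gives an ordinary policy with the same episode law in every RDP. The policy is used only in the analysis, and the learner need not know it.

**Lemma 1.** *The imitation policy has loss at most $\varepsilon$ in $I$. Given everything that precedes it, each call imitates with probability at least $\lambda$, and each action $a$ is played with probability at most $\kappa\pi^{\mathsf b}(a\mid q_t)$.*

### 3.2 DRIFT BETWEEN TWO INSTANCES

Let $I'$ be any other instance with the same prior and at most $U$ remainder states. Each state $y$ of $I$ or $I'$ generates a random string in $\Gamma^{H-t+1}$, using the dynamics and behaviour policy of its own instance. Let $\rho_t(y,y')$ be the total variation distance between these strings for $y$ and $y'$. This is a pseudometric on the disjoint union of the two state sets.

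Now generate an episode in $I$ and feed it to both automata. This produces pairs of states $z_t=(q_t,q_t')$. We call $\Delta_t=\rho_t(z_t)$ the *drift*. Note that $\Delta_1=\mathrm{TV}(P_I,P_{I'})$.

Under $\pi^{\mathsf b}$ the expected drift never exceeds $2\Delta_1$. The next proposition bounds the drift under the imitation policy.

**Proposition 2.** *Under the imitation policy of $I$, we have $\mathbb P(\max_{t\le H}\Delta_t>G\Delta_1)\le\varepsilon$ for each of the following values of $G$, where $c$ is an absolute constant:*
$$\text{(a) }\ 2\Big(\frac{\kappa HQ^2}{\varepsilon}\Big)^{Q^2},\qquad\text{(b) }\ \exp\!\Big(\Big(\frac{cC}{\varepsilon}\ln^2\frac{CHW}{\varepsilon}\Big)^{2W}\Big),\qquad\text{(c) }\ \frac{2\kappa^H}{\varepsilon}.$$

Part (b) is the main one, and it rests on a dichotomy for each interval. If imitation is likely to make the drift small, the interval offers a chance to reset it, and few such chances are missed in a row. If not, then at every time in the interval two different clusters of states are close. We merge them and continue by induction on the number of clusters. The proofs are in Appendix A.

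## 4 ALGORITHM AND PAC ANALYSIS

The learner keeps all instances that fit the data in a suitable language metric, and maximises the worst value among them. It does not try to identify the automaton.

---

**Function** $\mathrm{PESSIMIST}(\mathcal D,\eta)$

1. Let $\mathcal F$ be the finite $\eta$-net of episode laws constructed in Appendix A.2.
2. Let $\mathcal X$ consist of the languages $\{e\in\Gamma^H:P(e)>P'(e)\}$ for $P,P'\in\mathcal F$.
3. Let $\mathcal V$ consist of the instances $I'$ with $L_{\mathcal X}(\widehat P,P_{I'})\le\eta$, where $\widehat P$ is the empirical law of the dataset $\mathcal D$.
4. Return a policy maximising $\inf_{I'\in\mathcal V}v_{I'}(\pi)$, or any policy if $\mathcal V$ is empty.

---

**Theorem 3.** *Let $\varepsilon\in(0,\frac12]$ and $\delta\in(0,1)$. Let $G$ be the least of the three values in Proposition 2, and let $\eta=\varepsilon^2/(24CHG)$. On every $C$-covered instance, PESSIMIST returns a policy with loss at most $3\varepsilon$ with probability at least $1-\delta$, provided that*
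$$N\ge\frac1{\eta^2}\Big(Q|\Gamma|\ln\frac{3UH|\Gamma|}{\eta}+\ln\frac2\delta\Big).$$

## 5 LOWER BOUNDS

Both constructions use the four actions $(\mathit{work},b)$ and $(\mathit{rest},b)$ with $b\in\{0,1\}$, the uniform behaviour policy, and rewards in $\{0,1\}$. Each instance has a hidden key $x\in\{0,1\}^H$. The *base reward* at step $t$ is:

- $0$ for resting;
- $1$ for $(\mathit{work},x_t)$;
- Bernoulli with mean $1-\gamma$ for $(\mathit{work},1-x_t)$.

The tiny parameter $\gamma>0$ serves only to make the optimal action sequence unique. The remainder implements a trap which, once sprung, removes all rewards in the last part of the episode. Working with the correct key never springs it, so the optimal value is $1$.

We say that a learner *succeeds* on a family if, on each member, it returns a policy with loss at most $2^{-9}$ with probability at least $3/4$. It may know the family, use unlimited computation, and return a randomised, history-dependent policy.

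**Theorem 4.** *Let $U\ge3$ and $\ln H\ge60\,U\ln U$. There is a family of $8$-covered instances with the timestep prior, at most $U$ remainder states and a constant observation, on which every successful learner needs*
$$N>\exp\!\bigg(\Big(\frac{\ln H}{12\,U\ln U}\Big)^{\lfloor (U-1)/2\rfloor}\bigg).$$

The trap is a formula whose inputs record work with the wrong key. An input is true with probability $1/4$ in the data, and with probability $1/2$ whenever an agent ignorant of the key works. Alternating gates amplify this gap. Each AND gate reads a hidden random subset of its inputs, so an agent cannot disable it with a few well-placed rests.

**Theorem 5.** *Let $H\ge64$. There are two $8$-covered instances with the Markov prior, two remainder states and at most $H^2$ observations, on which every successful learner needs $N\ge e^{\lfloor H/16\rfloor}/36$.*

Here the prior counts the working steps, in the form of a position on a ring. A uniform starting position hides this count from the occupancies, so coverage is unaffected. One bit about the starting position is enough to expose it. The instances are MDPs with a two-state reward machine.

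The proofs are in Appendix B. Together with Theorem 3 they give Table 1.

**Corollary 6.** *Fix $U$, $C\ge8$, a target loss in $(0,2^{-9}]$ and a failure probability in $(0,\frac14]$. Let $N(H)$ be the minimax number of episodes over $C$-covered instances, for the worst alphabets of size at most $H^2$. Then:*

1. *For priors with a bounded number of states, $N(H)\le H^{O(1)}$.*
2. *For the timestep prior and $U\ge3$, $\Omega((\log H)^{\lfloor(U-1)/2\rfloor})\le\log N(H)\le O((\log H)^{4U})$.*
3. *For the Markov prior and $U\ge2$, $\log N(H)=\Theta(H)$.*

*Proof.* For the upper bounds, apply Theorem 3 with parts (a), (b) and (c) of Proposition 2 respectively. The lower bounds are Theorems 4 and 5. ∎

These results do not contradict [PC], whose bounds depend on $\mu_{\mathcal X}$. In Theorem 5, for example, two distinct states generate futures within total variation $2e^{-\lfloor H/16\rfloor}$, so $\mu_{\mathcal X}$ is exponentially small for every $\mathcal X$. Nor do they say that a prior makes a given environment harder. A richer prior lets $U$ states describe harder environments.

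## 6 CONCLUSIONS

Under single-policy coverage at every timestep, a remainder of fixed size can replace distinguishability at polynomial cost when the prior also has fixed size. The worst-case cost is quasi-polynomial with the timestep prior and exponential with the Markov prior. Cycles therefore change the sample complexity, and not only the size of the representation. We leave open the exact power of $\log H$ between $\lfloor(U-1)/2\rfloor$ and $4U$, whether the timestep prior admits polynomial learning for $2\le U\le4$, and whether the upper bounds can be attained with comparable running time.

## REFERENCES

[PC] *Learning compact regular decision processes using priors and cascades.* Manuscript.

M. Ajtai. $\Sigma^1_1$-formulae on finite structures. *Annals of Pure and Applied Logic*, 1983.

R. Brafman and G. De Giacomo. Regular decision processes: a model for non-Markovian domains. *IJCAI*, 2019.

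J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. *FOCS*, 2010.

R. Cipollone, A. Jonsson, A. Ronca and M. S. Talebi. Provably efficient offline reinforcement learning in regular decision processes. *NeurIPS*, 2023.

A. Deb, R. Cipollone, A. Jonsson, A. Ronca and M. S. Talebi. Offline RL in regular decision processes: sample efficiency via language metrics. *ICLR*, 2025.

D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*, 2022.

J. Hong, A. Dragan and S. Levine. Offline RL with observation histories: analyzing and improving sample complexity. arXiv:2310.20663, 2023.

J. Hopcroft and R. Karp. A linear algorithm for testing equivalence of finite automata. Technical report, Cornell University, 1971.

Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. *COLT*, 2024.

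K. Murjani and N. Patel. Exact distinguishability in non-Markovian decision processes. arXiv:2610.01527, 2026.

M. Puterman. *Markov Decision Processes.* Wiley, 1994.

J. Steinberger. The distinguishability of product distributions by read-once branching programs. *CCC*, 2013.

M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022.

L. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 1984.

T. Xie, N. Jiang, H. Wang, C. Xiong and Y. Bai. Policy finetuning: bridging sample-efficient offline and online reinforcement learning. *NeurIPS*, 2021.

Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

## A TECHNICAL LEMMAS

We begin with the properties of the imitation policy.

*Proof of Lemma 1.* Coverage and the inequality $\varepsilon-j\alpha\ge\varepsilon/2$ give
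$$\tfrac\varepsilon2\,d_t^{\mathsf b}\le\nu_t^j\le C\,d_t^{\mathsf b}.$$
Hence the probability in line 1 of RUN lies in $[\lambda,1]$. The probability in line 2 is at most $Cd_s^{\mathsf b}(q,a)/(\frac\varepsilon2d_s^{\mathsf b}(q))=\kappa\pi^{\mathsf b}(a\mid q)$. During imitation the same bound holds because $\kappa\ge1$.

A call transforms measures on states linearly. We claim that $\mathrm{RUN}([s,e),j)$, entered with measure $\nu_s^j$, produces the state-action measure $\nu_t^j$ at each step $t\in[s,e)$ and exits with measure $\nu_e^j$.

The imitating part of the entering measure is $\alpha d_s^{\mathsf b}$, and it evolves into $\alpha d_t^{\mathsf b}$. The other part is $\nu_s^{j+1}$. At a leaf, line 2 gives this part the state-action measure $\nu_s^{j+1}$. Its next-state measure is then $\nu_{s+1}^{j+1}$, since $d^*$ and $d^{\mathsf b}$ obey the same linear flow equations. At an internal node, apply the claim inductively to the two halves. Since $\nu^{j+1}+\alpha d^{\mathsf b}=\nu^j$, the claim follows.

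At the root, $\nu_1^0$ is the point mass at $q_1$. The policy therefore has occupancy $(1-\varepsilon)d^*+\varepsilon d^{\mathsf b}$, and its value is at least $(1-\varepsilon)v_I^*\ge v_I^*-\varepsilon$. ∎

Next we show that the behaviour policy cannot amplify the drift on average.

**Lemma 7.** *If $\pi^{\mathsf b}$ is run in $I$ from the pair $z$ at time $s$, then $\mathbb E\Delta_t\le2\rho_s(z)$ for all $t\in[s,H+1]$. Moreover, for $t\le H$,*
$$\sum_a\pi^{\mathsf b}(a\mid q)\,\mathrm{TV}\big(\theta(\cdot\mid q,a),\theta'(\cdot\mid q',a)\big)\le2\rho_t(q,q').$$

*Proof.* For joint laws $p(x)p(y\mid x)$ and $p'(x)p'(y\mid x)$, the triangle inequality gives
$$p(x)\,|p(y\mid x)-p'(y\mid x)|\le|p(x,y)-p'(x,y)|+|p(x)-p'(x)|\,p'(y\mid x).$$
Summing yields $\sum_xp(x)\mathrm{TV}(p(\cdot\mid x),p'(\cdot\mid x))\le2\mathrm{TV}(p,p')$. For the first claim, let $x$ be the symbols at steps $s,\dots,t-1$ and $y$ the later symbols. For the second, let $x$ be the next action and $y$ the observation and reward that follow it. ∎

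### A.1 PROOF OF PROPOSITION 2

**Part (a).** Let $T$ be the transition matrix of the pairs $z_t$ under $\pi^{\mathsf b}$. It does not depend on time and has at most $Q^2$ rows. Call a transition *rare* if its entry is below $\psi=\varepsilon/(\kappa HQ^2)$. By Lemma 1, the imitation policy takes a rare transition with probability at most $H\kappa Q^2\psi=\varepsilon$.

Suppose it takes none, and let $z=z_t$. Removing loops gives a path from $z_1$ to $z$ with $i\le\min(t-1,Q^2)$ transitions, none of them rare. The behaviour policy follows this path with probability at least $\psi^i$, so Lemma 7 gives $\psi^i\rho_{i+1}(z)\le2\Delta_1$. Truncating strings cannot increase total variation. Hence $\Delta_t\le\rho_{i+1}(z)\le2\psi^{-Q^2}\Delta_1$.

**Part (c).** By Lemmas 1 and 7, $\mathbb E\Delta_t\le2\kappa^{t-1}\Delta_1$ under the imitation policy. Since $\kappa\ge2$, the sum over $t\le H$ is at most $2\kappa^H\Delta_1$. Markov's inequality gives the claim.

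**Part (b).** Let $Y_t$ be the disjoint union of the states of $I$ and $I'$ reachable by inputs of length $t-1$. Then $|Y_t|\le2W$.

Order the executed calls by when they are entered, so that their starting times are nondecreasing. A call is *final* if it does not recurse. Each step belongs to exactly one final call.

Consider a call on $[s,e)$ entered at the pair $z$. Imagine running $\pi^{\mathsf b}$ from $z$ throughout this interval, and let $Z=\min_{s\le t\le e}\Delta_t$ in that run. The *median* of the call is the least number $D_0$ with $\mathbb P(Z\le D_0)\ge\frac12$. The call is:

- *$D$-low* if its median is at most $D$;
- a *reset* if it imitates and its realised value of $\min_{s\le t\le e}\Delta_t$ is at most its median.

Define
$$k=\Big\lceil\frac2\lambda\ln\frac{8H^2W^2}{\varepsilon}\Big\rceil,\qquad B=\frac{4\kappa H^2}{\varepsilon}\ge6,\qquad M=J+k.$$

The first lemma contains all the probabilistic estimates.

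**Lemma 8.** *With probability at least $1-\varepsilon$, both of the following hold.*

*(E1) For every $D\ge0$, any $k$ consecutive members of the sequence of $D$-low calls include a reset.*

*(E2) For every final call on $[s,e)$ and all $s\le t<t'\le e$, we have $\Delta_{t'}\le B\Delta_t$.*

*Proof.* The median of a call is determined when it is entered. Given the past, the call is a reset with probability at least $\lambda/2$, and this is settled before the next call is entered. So, for fixed $D$ and $i$, the $D$-low calls numbered $i,\dots,i+k-1$ all exist and fail to be resets with probability at most $e^{-\lambda k/2}$.

Every median is a value $\rho_t(q,q')$ of a pair in $Y_t$, so only $(H+1)W^2$ thresholds $D$ need to be considered. There are fewer than $2H$ indices $i$. Thus (E1) fails with probability at most $4H^2W^2e^{-\lambda k/2}\le\varepsilon/2$.

For (E2), fix $t<t'$ and condition on everything before $a_t$ is drawn. This determines the final call containing step $t$. Suppose its interval $[s,e)$ has $e\ge t'$. If it imitates, Lemma 7 bounds the conditional mean of $\Delta_{t'}$ by $2\Delta_t$. Otherwise $t'=t+1$, and Lemmas 1 and 7 give the bound $2\kappa\Delta_t$. Markov's inequality and a union bound over at most $H^2$ pairs $(t,t')$ give failure probability at most $2\kappa H^2/B=\varepsilon/2$. ∎

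The rest of the argument is deterministic. Say that $[s,e)$ is *$(w,D)$-clustered* if, for every $t\in[s,e]$, the set $Y_t$ can be partitioned into at most $w$ sets of $\rho_t$-diameter at most $D$. Define $g(1)=0$ and $g(w)=M(g(w-1)+1)$.

**Lemma 9.** *Assume (E1) and (E2). If an executed call has a $(w,D)$-clustered interval $[s,e)$ and $\Delta_s\le D$, then $\Delta_t\le B^{g(w)}D$ for all $t\in[s,e]$.*

*Proof.* We use induction on $w$. For $w=1$, all distances are at most $D$. Let $w\ge2$, and fix $t\in[s,e]$ with $\Delta_t>D$. Let $t_0$ be the last time in $[s,t)$ with $\Delta_{t_0}\le D$. The drift exceeds $D$ at all times in $(t_0,t]$.

*Step 1: covering the steps $[t_0,t)$ by at most $M$ calls.* Start from the given call. Repeatedly replace a call by its two subcalls if all of the following hold:

- it is not final;
- it contains a step of $[t_0,t)$;
- it contains step $t_0$ or is $D$-low.

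At most $J$ replaced calls contain step $t_0$. The other replaced calls are non-final, are $D$-low, and start at a time in $(t_0,t)$.

To count them, list all $D$-low calls that start in $(t_0,t)$. They are consecutive among the $D$-low calls. A non-final call is not a reset. A final call on $[s',e')$ in this list with $e'\le t$ is not a reset either, because the drift exceeds $D$ throughout $[s',e']$. The only other possible member is the final call containing step $t-1$, and it would be last in the list. By (E1), the list therefore has at most $k-1$ non-final members.

There are thus at most $J+k-1$ replacements, which leave at most $M$ calls. Keep those that meet $[t_0,t)$. They partition these steps into consecutive pieces. Each kept call is either final, or starts in $(t_0,t)$ and is not $D$-low.

*Step 2: the drift grows by a factor of at most $B^{g(w-1)+1}$ across each piece.* For a final call this follows from (E2). Otherwise let the call have interval $[s',e')$, and put $D'=\Delta_{s'}>D$.

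Fix $u\in[s',e']$, and consider the imagined run of $\pi^{\mathsf b}$ from $z_{s'}$. The call is not $D$-low, so the drift of that run at time $u$ exceeds $D$ with probability greater than $\frac12$. By Lemma 7 and Markov's inequality, it exceeds $4D'$ with probability at most $\frac12$. Hence $Y_u$ contains two states whose distance lies in $(D,4D']$.

These states belong to different clusters. The union of the two clusters has diameter at most $2D+4D'\le6D'$. Merging them at every time $u$ shows that $[s',e')$ is $(w-1,6D')$-clustered. By induction, the actual drift on $[s',e']$ is at most $6B^{g(w-1)}D'\le B^{g(w-1)+1}\Delta_{s'}$.

Multiplying over the pieces gives $\Delta_t\le B^{M(g(w-1)+1)}\Delta_{t_0}\le B^{g(w)}D$. ∎

The root interval is $(2W,\Delta_1)$-clustered by singletons, and induction gives $g(w)+1\le(M+1)^{w-1}$. So, with probability at least $1-\varepsilon$, every $\Delta_t$ is at most $B^{(M+1)^{2W-1}}\Delta_1$. Both $M+1$ and $\ln B$ are $O(\frac C\varepsilon\ln^2\frac{CHW}\varepsilon)$. This proves part (b). ∎

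### A.2 PROOF OF THEOREM 3

**The net.** The law $P_{I'}$ is specified by the remainder's transition function and by one distribution on $\Gamma$ for each cascade state. Round each such distribution to one whose entries are multiples of $1/K$, where $K=\lceil H|\Gamma|/\eta\rceil$, changing each entry by at most $1/K$. A stepwise coupling shows that the episode law moves by at most $\eta$ in total variation. The resulting set $\mathcal F$ satisfies
$$\ln|\mathcal F|\le Q|\Gamma|\ln(U(K+1))\le Q|\Gamma|\ln(3UH|\Gamma|/\eta).$$

**The confidence set.** Since $|\mathcal X|\le|\mathcal F|^2$, Hoeffding's inequality and a union bound give $I\in\mathcal V$ with probability at least $1-\delta$. Assume this event. On $\mathcal F$, the metrics $L_{\mathcal X}$ and $\mathrm{TV}$ coincide. Passing to net points and back shows that every $I'\in\mathcal V$ satisfies
$$\mathrm{TV}(P_I,P_{I'})\le L_{\mathcal X}(P_I,P_{I'})+4\eta\le6\eta=\frac{\varepsilon}{2\kappa HG}.$$

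**The imitation policy is good throughout $\mathcal V$.** Let $\pi$ be the imitation policy of $I$, and fix $I'\in\mathcal V$. Run $\pi$ in both instances. While the runs agree, use the same coins and actions, and couple the outputs maximally.

By Proposition 2, the first disagreement occurs at a step with $\Delta_t>G\Delta_1$ with probability at most $\varepsilon$. At any other step, Lemma 1 and the second part of Lemma 7 bound the conditional probability of disagreement by $2\kappa G\Delta_1$. Hence
$$\mathrm{TV}(P_I^\pi,P_{I'}^\pi)\le\varepsilon+2\kappa HG\Delta_1\le2\varepsilon.$$
Normalised returns lie in $[0,1]$, so $v_{I'}(\pi)\ge v_I(\pi)-2\varepsilon\ge v_I^*-3\varepsilon$.

The maximum in line 4 exists, because an infimum of continuous functions is upper semicontinuous on the compact set of policies. The returned policy $\widehat\pi$ satisfies
$$v_I(\widehat\pi)\ge\inf_{I'\in\mathcal V}v_{I'}(\widehat\pi)\ge\inf_{I'\in\mathcal V}v_{I'}(\pi)\ge v_I^*-3\varepsilon.\qquad∎$$

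## B HARD INSTANCES

Both lower bounds use the following reduction.

**Lemma 10.** *Let $I$ be a random member of a finite family, all of whose members satisfy $\mathrm{TV}(P_I,P_0)\le\xi$ for one law $P_0$. Suppose every fixed policy has loss greater than $2^{-9}$ on $I$ with probability at least $\frac13$. Then every successful learner needs $N\ge1/(12\xi)$.*

*Proof.* If the data come from $P_0$, the output is independent of $I$, so its loss exceeds $2^{-9}$ with probability at least $\frac13$. Using $N$ episodes from $P_I$ instead changes this probability by at most $N\xi$. Success therefore requires $\frac13-N\xi\le\frac14$. ∎

In both applications, $P_0$ has uniform actions, the family's common observation process, reward $1$ for working and reward $0$ for resting. Consequently,
$$\mathrm{TV}(P_I,P_0)\le P_I(\text{the trap is sprung})+H\gamma.\tag{1}$$

### B.1 PROOF OF THEOREM 4

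**Parameters.** Set
$$\ell=\Big\lfloor\frac{U-1}2\Big\rfloor,\qquad m=\big\lfloor(H/2)^{1/(2\ell)}\big\rfloor,\qquad n=m^{2\ell},\qquad\omega=\frac{\ln H}{12\,U\ln U}\ge5,$$
$$k_1=\Big\lceil\tfrac23\log_2m\Big\rceil,\qquad k_2=\dots=k_\ell=k=\Big\lfloor\frac{\ln m}{\ln(16\ell)}\Big\rfloor-1.$$
The hypothesis on $H$ gives $\ln m\ge\ln H/(2U)\ge30\ln U$. It follows that
$$\frac H2\ge n\ge\frac H2\Big(1-\frac{2\ell}{m+1}\Big)\ge\frac H4.$$
Since $16\ell\le U^3$, we also have
$$k-3\ge\frac{\ln m}{3\ln U}-5\ge\frac{\ln m}{6\ln U}\ge\omega,\qquad\frac{\ln m}3\ge2\omega,\qquad m\ge(16\ell)^{k+1}.\tag{2}$$

**The formula.** Let $y_t=1$ if $a_t=(\mathit{work},1-x_t)$, and $y_t=0$ otherwise. For $0\le i\le\ell$, divide the first $n$ steps into consecutive *level-$i$ blocks* of length $m^{2i}$. The level-$0$ block at step $t$ has value $y_t$.

For $i\ge1$, divide the $m^2$ sub-blocks of a level-$i$ block into $m$ consecutive groups of $m$. In each group, select $k_i$ sub-blocks and take the AND of their values. The value of the block is the OR of these $m$ conjunctions.

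Let $F$ be the value of the level-$\ell$ block. Discarding unselected sub-blocks makes $F$ a read-once formula with $2\ell$ alternating layers of gates, whose leaves appear in time order. The trap is sprung if $F=1$. Rewards after step $n$ are then zero, and in all other cases they are the base rewards.

An instance is specified by the key and the selections. We draw all of them uniformly and independently.

We first check that the remainder is small enough, using the standard short-circuit evaluation of a formula.

**Lemma 11.** *With the timestep prior, a remainder with $2\ell+1\le U$ states computes $F$.*

*Proof.* The *controlling value* of a gate is $1$ for OR and $0$ for AND. A gate is *decided* if one of its children has been read completely and has the controlling value. Give the root depth $1$. The state is the depth of the highest decided ancestor of the next unread leaf, or $0$ if there is none.

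At steps that are not leaves, the state is unchanged. Suppose a leaf is read in state $i$. Let $j$ be the depth of the lowest common ancestor of this leaf and the next one, taking $j=1$ for the last leaf. The timestep determines $j$.

If $0<i\le j$, the state remains $i$. Otherwise a child of the depth-$j$ ancestor has just been completed, and its value is known. It is $y_t$ if $i=0$, and the controlling value at depth $i$ if $i>j$, because an undecided gate takes the value of its last child. The new state is $j$ if this value is controlling at depth $j$, and $0$ otherwise.

After the last leaf the state equals $F$, and it is kept until the end of the episode. ∎

Next we show that the data cover the optimal policy but almost never show the trap.

**Lemma 12.** *Every instance is $8$-covered, and $P_I(F=1)\le\exp(-2\omega^\ell)$.*

*Proof.* Under $\pi^{\mathsf b}$, the $y_t$ are independent with mean $\frac14$. Let $\beta_i$ be the probability that a level-$i$ block has value $1$. Then $\beta_1\le m4^{-k_1}\le m^{-1/3}$. Whenever $\beta_{i-1}\le m^{-1/3}$, we have $\beta_i\le m\beta_{i-1}^k\le\beta_{i-1}^{k-3}$. So all $\beta_i$ with $i\ge1$ are at most $m^{-1/3}$, and (2) gives
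$$\ln(1/\beta_\ell)\ge(k-3)^{\ell-1}\frac{\ln m}3\ge2\omega^\ell.$$

The optimal policy has $y_t=0$ throughout, so all gates evaluate to $0$. Fix a time at which some leaf is still unread. Let $g$ be the highest AND ancestor of the next leaf that has a completed child. The optimal policy is in the state given by the depth of $g$, or in state $0$ if $g$ does not exist.

The behaviour policy is in the same state if all $\ell$ OR ancestors of that leaf evaluate to $0$ and, when $g$ exists, the first child of $g$ evaluates to $0$. This has probability at least $1-\ell m^{-1/3}-\frac14\ge\frac12$. After the last leaf, the two states agree with probability $1-\beta_\ell\ge\frac12$. The behaviour policy then picks the optimal action with probability $\frac14$, so $C=8$ suffices. ∎

The last lemma shows that occasional rests do not avoid the trap.

**Lemma 13.** *Fix an action sequence with at most $n/32$ rests among its first $n$ steps. Over the random instance, $\mathbb P(F=1)\ge\frac12$.*

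*Proof.* The $y_t$ are now independent, with mean $\frac12$ at working steps and $0$ at resting steps. Disjoint blocks have independent values, and these are independent of the selections made above them.

Consider a group in a level-$i$ block, whose sub-blocks have value $1$ with probabilities $p_1,\dots,p_m$ of mean $p$. Draw the $k_i$ selected sub-blocks one at a time. Given the earlier draws, the next probability has conditional mean at least $(p-k_i/m)_+$. The conjunction is therefore true with probability at least $(p-k_i/m)_+^{k_i}$.

Let $\bar p$ be the mean probability over all $m^2$ sub-blocks of the block. Independence of the groups and convexity give
$$\mathbb P(\text{the block has value }1)\ge1-\exp\big(-m(\bar p-k_i/m)_+^{k_i}\big).\tag{3}$$
Let $\varphi_i$ be the average of the left side over all level-$i$ blocks, selected or not.

At least three quarters of the level-$1$ blocks have a fraction of rests of at most $\frac18$. For these, $\bar p\ge\frac7{16}$. Since $m\ge3^{30}$, we have $k_1/m\le\frac1{32}$, so $\bar p-k_1/m\ge0.4$. Moreover,
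$$m\cdot0.4^{k_1}\ge0.4\,m^{1+\frac23\log_20.4}\ge0.4\,m^{1/9}\ge\ln6.$$
Thus $\varphi_1\ge\frac34\cdot\frac56=\frac58$.

For $i\ge2$, we claim that the right side of (3) is at least $\bar p-\frac1{8\ell}$. This is trivial if $\bar p\le\frac1{8\ell}$. Otherwise (2) gives $k/m\le\frac1{16\ell}$ and
$$m(\bar p-k/m)^k\ge m(16\ell)^{-k}\ge16\ell,$$
so the right side is at least $1-e^{-16\ell}\ge1-\frac1{8\ell}$. Averaging gives $\varphi_i\ge\varphi_{i-1}-\frac1{8\ell}$. Hence $\varphi_\ell\ge\frac58-\frac18=\frac12$. ∎

We now finish the proof. Observations are constant, so a fixed policy is a distribution over action sequences that does not depend on the instance. Call a sequence *bad* for $I$ if it has more than $n/32$ rests among its first $n$ steps, or if it springs the trap. A bad sequence loses total reward at least $\min(n/32,H-n)\ge H/128$.

Let $f(I)$ be the probability that the policy plays a bad sequence. Lemma 13 gives $\mathbb Ef(I)\ge\frac12$. Since $f\le1$, we get $f(I)>\frac14$ with probability at least $\frac13$. On this event the loss exceeds $2^{-9}$.

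Take $\gamma=e^{-2\omega^\ell}/H$. By (1) and Lemma 12, Lemma 10 applies with $\xi=2e^{-2\omega^\ell}$. It yields $N\ge e^{2\omega^\ell}/24>e^{\omega^\ell}$. ∎

### B.2 PROOF OF THEOREM 5

**Construction.** Let $n=8\lfloor H/16\rfloor$, so that $H/4<n\le H/2$. The observation at step $t$ is $(t,p_t)\in[\![H]\!]\times\mathbb Z_n$. The position $p_1$ is uniform. For $t\ge2$, we set $p_t=p_{t-1}+1$ if the agent works and $p_t=p_{t-1}$ if it rests. The Markov prior thus supplies both the time and the position.

The key is constant, $x_t=x\in\{0,1\}$, which gives two instances. The remainder has states *safe* and *armed*. It starts safe and changes state in only two situations.

- At step $1$ it becomes armed if $p_1\in[0,n/8)$ and the bit of the first action differs from $x$.
- At step $n+1$ it returns to safe unless $p_{n+1}\in[-n/8,n/8)$ modulo $n$.

The trap is sprung if the remainder is armed after step $n+1$. Later rewards are then zero, and in all other cases they are the base rewards.

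**Coverage.** The optimal policy always plays $(\mathit{work},x)$. It stays safe, and its position is uniform at every time. Under $\pi^{\mathsf b}$, the first bit equals $x$ with probability $\frac12$. Given this event, the remainder stays safe and the position is uniform. The optimal action has probability $\frac14$, so both instances are $8$-covered.

**The data.** Let $R$ be the number of rests at steps $2,\dots,n+1$. Then $p_{n+1}=p_1-R$ modulo $n$. If $p_1\in[0,n/8)$ and $n/4<R<3n/4$, then $p_{n+1}\in(n/4,7n/8)$, so the remainder returns to safe. Under $\pi^{\mathsf b}$, the variable $R$ is binomial with parameters $n$ and $\frac12$. By Hoeffding's inequality, the trap is sprung with probability at most $2e^{-n/8}$. Taking $\gamma=e^{-n/8}/H$ in (1) gives $\xi=3e^{-n/8}$.

**The loss.** A fixed policy induces the same law on action-observation histories in both instances. Consider a history with $p_1\in[0,n/8)$; this event has probability $\frac18$. The history arms the remainder in one of the two instances.

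If $R>n/8$, the agent loses more than $n/8$ by resting. If $R\le n/8$, then $p_{n+1}\in[-n/8,n/8)$, so the trap is sprung in that instance and costs $H-n-1\ge n/8$. The two normalised losses therefore sum to at least $n/(64H)>2^{-8}$, and one of them exceeds $2^{-9}$.

Lemma 10, with $x$ uniform, gives $N\ge e^{n/8}/36=e^{\lfloor H/16\rfloor}/36$. ∎
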